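\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts,booktabs}
\usepackage[sort,numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\II}{\mathrm{II}}
\begin{document}

\title{Retractions that avoid strict saddle points at every step-size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Known guarantees that the Riemannian gradient method avoids strict saddle points
either bound the step-size or exclude a set of step-sizes that depends on the
objective. It is shown that, on every Riemannian manifold, a single retraction
removes both restrictions for all smooth objectives at once. More precisely, a
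$C^s$ retraction that does so for all $C^t$ objectives exists if $t>s+1$ and does
not exist if $t<s+1$. For $C^\infty$ retractions, the best possible condition is
$\alpha\le 1/L$, where $L$ bounds the Riemannian Hessian, and it is attained on
every manifold. The exponential map admits all $\alpha<1/L$ if and only if the
sectional curvature is nonpositive. Among Stiefel manifolds, the projection
retraction admits them only on spheres and orthogonal groups.
\end{abstract}

\section{Introduction}

Using the theory of invariant manifolds \cite{shub}, Lee et al.\ \cite{lee19}
proved that an iteration $x_{k+1}=g(x_k)$ with $\det Dg\neq0$ everywhere converges
to an unstable fixed point only from a null set of initial points. The determinant
is needed to pull null sets back along the iteration. The local part of the
argument does not need it.

\begin{theorem}[{\cite[Thm.~5.1]{hps}, as stated in \cite[Thm.~5]{mb25}}]\label{thm:cs}
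Let $x^*$ be a fixed point of a $C^1$ map $g$, and let $Dg(x^*)$ have an eigenvalue
of modulus larger than one. Then $x^*$ has a neighborhood such that the points
whose orbits never leave it form a null set.
\end{theorem}

Let $\M$ be a smooth Riemannian manifold of dimension $d\ge2$. A retraction is a
$C^1$ map $R:T\M\to\M$ with $R_x[0]=x$ and $D_uR_x[0]=I$. For $f\in C^2(\M)$, the
Riemannian gradient method with step-size $\alpha>0$ is
\begin{equation}\label{RG}
x_{k+1}=g(x_k)\triangleq R_{x_k}[-\alpha\grad f(x_k)].
\end{equation}
A strict saddle point is a critical point at which $\Hess f$ has a negative
eigenvalue. We say that \eqref{RG} \emph{avoids strict saddle points} if the
initial points from which it converges to one form a null set.

Two kinds of guarantees are known. The first bounds the step-size. Zheng and Xia
\cite{zx} re-examined the manifold case of \cite{lee19} for the projection
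retraction $R_x[u]=P_\M(x+u)$ of \cite{am}, and made the bound explicit.

\begin{proposition}[\cite{zx}]\label{prop:zx}
Let $\M\subset\R^n$ be compact, let $P_\M$ be smooth within distance $r$ of $\M$,
and let $\|D_uR_x[u]-D_uR_x[0]\|\le L_R\|u\|$ for $\|u\|<r$. Put
$G=\max\|\grad f\|$ and $H=\max\|D\grad f\|$. Then $Dg$ is everywhere invertible if
\[
\alpha<\min\left(\frac1{2H},\ \frac1{3L_RG},\ \frac rG\right).
\]
\end{proposition}

Mu\c{s}at and Boumal \cite[Sect.~5 and 6]{mb25} obtained further intervals. In
particular, they recovered the Euclidean condition $\alpha<1/L$, with
$L=\sup\|\Hess f\|$, for the exponential map of a Hadamard manifold. They also gave
a guarantee of the second kind, which discards exceptional step-sizes.

\begin{proposition}[\cite{mb25}]\label{prop:mb}
Let $\M$ and $R$ be real analytic. For each $f\in C^2(\M)$, the method \eqref{RG}
avoids strict saddle points for almost every $\alpha>0$.
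\end{proposition}

Related results hold for definable objectives \cite{blp} and for vanishing
step-sizes \cite{mb26}. The exceptional set depends on $f$, and it can be nonempty
for a smooth $f$ on $\R^2$ \cite[Remark~6]{mb25}.

We ask which of these restrictions are forced by the manifold and which come from
the choice of retraction. It turns out that the manifold forces none.
\begin{enumerate}
\item Let $s\ge1$. Every smooth retraction has an explicit, arbitrarily small
perturbation of class $C^s$ with which \eqref{RG} avoids strict saddle points for
\emph{every} step-size and \emph{every} $f\in C^t$, $t>s+1$
(Theorem~\ref{thm:rough}). No $C^s$ retraction does this for $t<s+1$
(Theorem~\ref{thm:neg}). So what matters is whether the retraction is rougher than
the gradients to which it is applied. The case $t=s+1$ is left open.
\item No smooth retraction admits a condition weaker than $\alpha L\le1$
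(Theorem~\ref{thm:trap}). On every Riemannian manifold, complete or not, some
smooth retraction admits exactly this condition for all $f\in C^2$
(Theorem~\ref{thm:clip}).
\item We decide when the exponential map, and the projection retraction on Stiefel
and Grassmann manifolds, admit the condition $\alpha L<1$
(Theorem~\ref{thm:classical}).
\end{enumerate}

Several ideas are borrowed. The reduction to almost everywhere invertibility is
from \cite{mb25}. Our perturbation is a lacunary series of Weierstrass type, and
its use is in the spirit of regularization by irregular paths \cite{cg}. Solving a
differential equation on a Cantor set of positive measure follows the pattern of
\cite{alberti}. Changing derivatives along an orbit is the idea of Franks' lemma
\cite{franks}. The shortened step in Theorem~\ref{thm:clip} is a smooth form of
gradient clipping, as in \cite{franca}.

\medskip
\noindent{\bf Notation.} Table~\ref{t1} collects the geometric notation. Smooth
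means $C^\infty$. For non-integer $s$, a map is $C^s$ if its derivatives of order
$\lfloor s\rfloor$ are locally H\"older with exponent $s-\lfloor s\rfloor$. The
adjoint and the smallest singular value of $A$ are $A^*$ and $\sigma_{\min}(A)$. On
$\R^d$ we write $\partial'=(\partial_2,\dots,\partial_d)$. Since \eqref{RG} depends
only on $\alpha f$, we take $\alpha=1$ when constructing counterexamples.

\begin{table}[h]
\caption{Geometric notation.}\label{t1}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$T_x\M$, $T\M$ & Tangent space at $x$, tangent bundle\\
$\nabla_\xi$ & Covariant derivative in the direction $\xi$\\
$\grad f$, $\Hess f$ & Riemannian gradient and Hessian\\
$\Exp$ & Exponential map\\
$P_\M$ & Nearest-point projection onto $\M\subset\R^n$\\
$P_x$ & Orthogonal projection of $\R^n$ onto $T_x\M$\\
$\II$ & Second fundamental form of $\M\subset\R^n$\\
\bottomrule
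\end{tabular}
\end{table}

\section{Removal of the step-size condition}

\subsection{Obstruction}

Requiring one step of \eqref{RG} to land on a given hypersurface is a first-order
equation for $f$. We first solve such equations on a set of positive measure,
gaining almost one derivative.

\begin{lemma}\label{lem:lusin}
Let $s>1$ be a non-integer and $2\le t<s+1$. Let $F(x,\omega)$ be a $C^s$ function
near the origin of $\R^d\times\R^{d-1}$, with $F(0,0)=0$ and $D_\omega F(0,0)=0$.
Then there are $f\in C^t(\R^d)$ and a compact set $E$ of positive measure such that
\[
\partial_1f(x)=F(x,\partial'f(x)),\qquad x\in E.
\]
Moreover, $\|x\|+\|Df(x)\|$ can be made arbitrarily small on $E$.
\end{lemma}

\begin{proof}
The substitution $f(x)=\lambda^3\tilde f(x/\lambda^2)$ replaces $F$ by
$\lambda^{-1}F(\lambda^2x,\lambda\omega)$, which tends to zero in $C^s$ on bounded
sets as $\lambda\to0$. So we may assume that $\|F\|_{C^s}\le\eta$ on
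$[0,1]^d\times[-1,1]^{d-1}$, with $\eta$ as small as we wish. It suffices to find
$E\subset[0,1]^d$ and a solution with $|\partial_if|\le1$ on $E$. Put
$\ell=\lfloor s\rfloor$. The constants $C,C_j$ below do not depend on $\eta$ or $m$.

Let $[0,1]^d$ be the cube of generation $0$. To obtain generation $m+1$, split each
cube of generation $m$ into $2^d$ equal cubes, and shrink each of these about its
center by the factor $1-(m+2)^{-2}$. The side lengths satisfy
$\delta_m/3\le\delta_{m+1}\le\delta_m/2$. The product of the factors is positive,
so the set $E$ of points lying in a cube of every generation has positive measure.
For the cubes $Q$ of generation $m$, choose smooth functions $\chi_Q$ with disjoint
supports, equal to one on $Q$ and supported in the doubled cube $2Q$, with
$\|D^j\chi_Q\|\le C_j((m+1)^2/\delta_m)^j$.

Starting from $f_0=0$, we construct smooth functions $f_m$ with the following
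properties on each cube $Q$ of generation $m$. The function $f_m$ is a polynomial
of degree at most $\ell+1$, its partial derivatives of all orders are bounded by
one, and
\begin{equation}\label{res}
|e_m|\le\sqrt\eta\,\delta_m^s,\qquad
e_m\triangleq\partial_1f_m-F(\cdot,\partial'f_m).
\end{equation}
Suppose that $f_m$ is given. The $C^s$ norm of $F(\cdot,\partial'f_m)$ on $Q$ is at
most $C\eta$, and $\partial_1f_m$ has degree at most $\ell$. Hence the Taylor
polynomial $q_Q$ of $e_m$ of degree $\ell$ at the center of $Q$ satisfies
$|e_m-q_Q|\le C\eta\delta_m^s$ on $Q$. In particular
$|q_Q|\le2\sqrt\eta\,\delta_m^s$ on $Q$. Let $p_Q$ be the polynomial with
$\partial_1p_Q=-q_Q$ that vanishes on the hyperplane $x_1=\mathrm{const}$ through
the center. By scaling and the equivalence of norms on polynomials of bounded
degree,
\begin{equation}\label{pQ}
\|D^jp_Q\|\le C_j\sqrt\eta\,\delta_m^{s+1-j}\quad\text{on }2Q,\qquad j\ge0.
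\end{equation}
Set $f_{m+1}=f_m+\sum_Q\chi_Qp_Q$. Since $\sum_m\delta_m^{s-\ell}<\infty$, summing
\eqref{pQ} over the generations shows that the derivatives on $Q$ stay bounded by
one when $\eta$ is small. On $Q$ we then have, again for small $\eta$,
\[
|e_{m+1}|\le|e_m-q_Q|+C\eta\|\partial'p_Q\|\le C\eta\,\delta_m^s
\le\sqrt\eta\,\delta_{m+1}^s .
\]
This completes the induction.

By \eqref{pQ}, $\|f_{m+1}-f_m\|_{C^j}\le C_j(m+1)^{2j}\delta_m^{s+1-j}$ for every
integer $j\ge0$. By interpolation the same bound holds for $j=t$. As $t<s+1$, the
sequence $f_m$ converges in $C^t$. By \eqref{res} its limit solves the equation on
$E$.
\qed
\end{proof}

We use the stable manifold theorem in the following form \cite{shub,hps,lw}. A
hyperbolic fixed point of a $C^s$ map, $1<s\le\infty$, has arbitrarily small
forward invariant local stable manifolds. They are of class $C^s$ and tangent to
the stable subspace. An orbit converges to the fixed point if and only if it enters
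such a manifold.

\begin{theorem}\label{thm:neg}
Let $R$ be a $C^s$ retraction, $2\le t<s+1$ and $\alpha>0$. Then there is a
compactly supported $f\in C^t(\M)$ such that \eqref{RG} converges to a
nondegenerate strict saddle point from a set of positive measure.
\end{theorem}

\begin{proof}
Decreasing $s$ slightly, we may assume that $s>1$ is a non-integer. Take a smooth
$f_0$ with a critical point $p$ at which the Hessian has eigenvalues
$1/4,\dots,1/4,-1/4$. For the iteration map of $f_0$, the point $p$ is hyperbolic,
and its local stable manifold is a $C^s$ hypersurface $W=\{\phi=0\}$ with
$\phi\in C^s$ and $D\phi\ne0$.

Fix $\bar x\neq p$ close to $p$. By the implicit function theorem, there is
$\bar u$ such that $R_{\bar x}[\bar u]=p$ and $D_uR_{\bar x}[\bar u]$ is
invertible. Shrink $W$ so that it lies inside a closed ball that does not contain
$\bar x$. In a chart centered at $\bar x$, the equation
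\begin{equation}\label{HJ}
\phi\big(R_x[-\grad f(x)]\big)=0
\end{equation}
reads $\Psi(x,Df(x))=0$ with $\Psi\in C^s$. At the covector $\bar\omega$ that
corresponds to $-\bar u$, we have $\Psi(0,\bar\omega)=0$ and
$D_\omega\Psi(0,\bar\omega)\ne0$. After a linear change of the chart, the latter
vector is parallel to the first axis. Subtract from $f$ the linear function with
differential $\bar\omega$. The implicit function theorem then puts \eqref{HJ} in
the form of Lemma~\ref{lem:lusin}.

Thus \eqref{HJ} has a $C^t$ solution on a set $E$ of positive measure, arbitrarily
near $\bar x$. Let $f$ be compactly supported, equal to this solution near $E$, and
equal to $f_0$ near the ball. Then $g(E)\subset W$, and the orbits in $W$ converge
to $p$.
\qed
\end{proof}

\subsection{A rough retraction}

All our positive results rest on the following variant of \cite[Thm.~2]{mb25}.

\begin{lemma}\label{lem:avoid}
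Let $V\subset\M$ be an open set of full measure containing the critical points of
$f\in C^2(\M)$. Let $g:V\to\M$ be $C^1$, with $g(x)=x$ and
$Dg(x)=I-\alpha\Hess f(x)$ at every critical point. Suppose that $Dg$ is invertible
at almost every non-critical point. Then almost every orbit is defined for all time
and does not converge to a strict saddle point.
\end{lemma}

\begin{proof}
Let $N$ be a null set. The critical points in $g^{-1}(N)$ lie in $N$. The set where
$Dg$ is invertible is a countable union of open sets on which $g$ is a
diffeomorphism. The remaining points form a null set. Hence $g^{-1}(N)$ is null.

Cover the strict saddle points by countably many of the neighborhoods in
Theorem~\ref{thm:cs}. Let $N$ be the union of the corresponding null sets and
$\M\setminus V$. Every exceptional initial point lies in the null set
$\bigcup_{k\ge0}g^{-k}(N)$.
\qed
\end{proof}

For the map \eqref{RG}, the hypotheses at critical points hold for every
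retraction.

Fix $s\ge1$ and write $s=\ell+\beta$ with $\ell=\lfloor s\rfloor$. Partition the
positive integers into $n^2$ infinite sets $N_{ij}$, $1\le i,j\le n$. With
$b_m=2^{m^4}$, define $h=(h_1,\dots,h_n):\R^n\to\R^n$ by
\begin{equation}\label{h}
h_i(x)=\sum_{j=1}^nh_{ij}(x_j),\qquad
h_{ij}(\tau)=\sum_{m\in N_{ij}}2^{-m^2}b_m^{-s}\sin(b_m\tau).
\end{equation}
The series converge in $C^s$, so $h$ is bounded and of class $C^s$. The entries
$h_{ij}'(x_j)$ of $Dh(x)$ oscillate on separate scales. As the next lemma shows,
this prevents them from satisfying an equation with smoother coefficients.

\begin{lemma}\label{lem:indep}
Let $\beta<\gamma<1$, and let $x(z)=(z,x_{d+1}(z),\dots,x_n(z))$ be smooth on an
open set $U\subset\R^d$. Let $P(z,Z)$ be a polynomial in the entries of
$Z\in\R^{n\times n}$ with coefficients in $C^{\ell-1+\gamma}(U)$, and put
\[
E=\{z\in U:\ P(z,Dh(x(z)))=0\}.
\]
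Then, for almost every $z\in E$, we have $P(z,Z)=0$ for all $Z$ whose last $n-d$
columns are those of $Dh(x(z))$.
\end{lemma}

\begin{proof}
Fix $i\le n$ and $j\le d$. We claim that
$q(z)\triangleq(\partial P/\partial Z_{ij})(z,Dh(x(z)))$ vanishes almost everywhere
on $E$. The claim can then be applied to $\partial P/\partial Z_{ij}$, and so on.
Hence all derivatives of $P$ with respect to the first $d$ columns vanish at
$(z,Dh(x(z)))$ for almost every $z\in E$, which proves the lemma.

By Fubini's theorem, it suffices to prove the claim on a compact segment parallel
to the $j$-th axis, parametrized by $\tau=x_j$. On it, $P(z,Dh(x(z)))$ is a
$C^{\ell-1}$ function of $\tau$. Its derivative of order $\ell-1$ has the form
\[
Q(\tau,Y(\tau)),\qquad Y_{i'j'}(\tau)\triangleq h_{i'j'}^{(\ell)}(x_{j'}(\tau)),
\]
where $Q$ is a polynomial in $Y$ with $\gamma$-H\"older coefficients and
$(\partial Q/\partial Y_{ij})(\tau,Y(\tau))=q(\tau)$. Indeed, $Q=P$ if $\ell=1$. If
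$\ell\ge2$, the chain rule gives a $Q$ that is affine in $Y$, in which $Y_{i'j'}$
has the coefficient $(\partial P/\partial Z_{i'j'})\,(dx_{j'}/d\tau)^{\ell-1}$.
Here the coefficients involve derivatives of $h$ only up to order $\ell-1$, and
these are Lipschitz. The derivative of a $C^1$ function vanishes almost everywhere
on its zero set. Therefore $Q(\tau,Y(\tau))=0$ almost everywhere on $E$.

Suppose that the claim fails. Then there are $c>0$ and a subset $E'$ of the
segment, of positive measure, on which $Q(\tau,Y(\tau))=0$ and $|q|\ge c$. The
terms of the series $h^{(\ell)}_{i'j'}$ are $a_m\sin(b_m\tau+\ell\pi/2)$ with
$a_m=2^{-m^2}b_m^{-\beta}$. As $m\to\infty$,
\begin{equation}\label{scales}
\sum_{l>m}a_l=o(a_m),\qquad \frac1{b_m}\sum_{l<m}a_lb_l=o(a_m),\qquad
b_m^{-\gamma}=o(a_m).
\end{equation}
Let $m\to\infty$ within $N_{ij}$, and put $\delta=\pi/b_m$. The first two relations
in \eqref{scales} give, uniformly in $\tau$,
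\[
Y_{ij}(\tau+\delta)-Y_{ij}(\tau)=-2a_m\sin(b_m\tau+\ell\pi/2)+o(a_m),
\]
while every other entry of $Y$ changes by $o(a_m)$. By the third relation, the
coefficients of $Q$ also change by $o(a_m)$. So, whenever $\tau$ and $\tau+\delta$
both lie in $E'$,
\[
0=-2a_mq(\tau)\sin(b_m\tau+\ell\pi/2)+o(a_m).
\]
Thus $\sin(b_m\tau+\ell\pi/2)=o(1)$ uniformly on $E'\cap(E'-\delta)$, and the
measure of this set tends to zero. But translation is continuous in $L^1$, so this
measure tends to that of $E'$. This is a contradiction.
\qed
\end{proof}

\begin{lemma}\label{lem:rank}
Let $\M$ be smoothly embedded in $\R^n$, and let $V\subset\M$ be open. Let
$a:V\to\R^n$ and $\varepsilon:V\to(0,\infty)$ be of class $C^{s'}$ for some $s'>s$.
Let $\Phi$ be a smooth submersion from an open subset of $\R^n$ to a manifold of
dimension $d'\le d$. Then $x\mapsto\Phi(a(x)+\varepsilon(x)h(x))$ has rank $d'$ at
almost every point of $V$ where it is defined.
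\end{lemma}

\begin{proof}
We may assume that $s'=\ell+\gamma$ with $\beta<\gamma<1$. The statement is local.
So we may take the target to be $\R^{d'}$ and, after renumbering the coordinates,
parametrize $\M$ by $x(z)$ as in Lemma~\ref{lem:indep}. The Jacobian matrix with
respect to $z$ is $J(z,Dh(x(z)))$, where
\[
J(z,Z)=D\Phi(a+\varepsilon h)\,
\big[D_za+h\,D_z\varepsilon+\varepsilon Z\,D_zx\big].
\]
The polynomial $P=\det(JJ^*)$ has coefficients in $C^{\ell-1+\gamma}$. The upper
$d\times d$ block of $D_zx$ is the identity. Hence, as the first $d$ columns of $Z$
vary, the bracket runs through all $n\times d$ matrices. For some of them $J$ has
rank $d'$, so $P\neq0$. By Lemma~\ref{lem:indep}, the set $E$ for this $P$ is null.
\qed
\end{proof}

We can now prove the main result. Embed $\M$ smoothly in some $\R^n$, not
necessarily isometrically, and let $\Pi$ be the smooth projection of a tubular
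neighborhood onto $\M$. Let $R$ be any smooth retraction; every manifold has one
(see Section~\ref{sec:clip}). Define
\begin{equation}\label{Rtilde}
\widetilde R_x[u]=\Pi\left(R_x[u]+\eta(x,u)\,e^{-1/\|u\|^2}h(x)\right).
\end{equation}
Here $\eta$ is any smooth positive function on $T\M$, small enough for the argument
to stay in the tubular neighborhood.

\begin{theorem}\label{thm:rough}
The map $\widetilde R$ is a $C^s$ retraction. It is smooth in $u$ and agrees with
$R$ to infinite order at $u=0$. With this retraction, \eqref{RG} avoids strict
saddle points for every $\alpha>0$ and every $f\in C^t(\M)$ with $t>s+1$.
\end{theorem}

\begin{proof}
The first two assertions hold because $h$ is $C^s$ and $e^{-1/\|u\|^2}$ is smooth
and vanishes to infinite order at $u=0$. Put $u(x)=-\alpha\grad f(x)$. On the open
set of non-critical points we have $g=\Pi(a+\varepsilon h)$, where
\[
a(x)=R_x[u(x)],\qquad\varepsilon(x)=\eta(x,u(x))\,e^{-1/\|u(x)\|^2}>0.
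\]
Both maps are of class $C^{t-1}$, and $t-1>s$. By Lemma~\ref{lem:rank} with
$\Phi=\Pi$, the map $Dg$ is invertible almost everywhere on this set.
Lemma~\ref{lem:avoid} completes the proof.
\qed
\end{proof}

\begin{remark}
With $s=1$, one retraction serves all objectives with a locally H\"older Hessian.
For each finite $s$, one $C^s$ retraction serves all smooth objectives. Nothing is
assumed about compactness, curvature, or the size of the derivatives of $f$. Like
the results quoted above, the theorem concerns exact arithmetic, and it does not
assert that the iterates converge.
\end{remark}

The same perturbation frees the projection retraction from all three bounds in
Proposition~\ref{prop:zx}, even though $P_\M$ may be multivalued far from $\M$.

\begin{assumption}[Piecewise smooth projection]\label{ass:proj}
$\M$ is a Riemannian submanifold of $\R^n$, and $P_\M$ is single-valued and smooth
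on an open set $O\supset\M$ whose complement is covered by countably many smooth
hypersurfaces.
\end{assumption}

\begin{remark}
This holds for every compact smooth semialgebraic manifold. Indeed, $P_\M$ is then
single-valued almost everywhere, and a semialgebraic map is smooth outside a
semialgebraic set of lower dimension \cite{bcr}. It also holds for the matrices of
a fixed rank $p$, with $O=\{\sigma_p>\sigma_{p+1}\}$ and $P_\M$ the truncated
singular value decomposition. Neither Proposition~\ref{prop:zx} nor
Proposition~\ref{prop:mb} covers the latter retraction.
\end{remark}

Wherever $P_\M$ is smooth, we have
\begin{equation}\label{ker}
\ker DP_\M(w)=(T_y\M)^\perp,\qquad y=P_\M(w).
\end{equation}
To see this, differentiate the identity $P_{P_\M(w)}(w-P_\M(w))=0$ in a direction
$\zeta\in\ker DP_\M(w)$. This gives $P_y\zeta=0$, and \eqref{ker} follows by
counting dimensions.

\begin{corollary}\label{cor:proj}
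Under Assumption~\ref{ass:proj}, let $\alpha,\eta>0$ and $f\in C^t(\M)$ with
$t>s+1$. For almost every $x_0$, the iteration
\[
x_{k+1}=P_\M\left(x_k+u_k+\eta\,e^{-1/\|u_k\|^2}h(x_k)\right),\qquad
u_k=-\alpha\grad f(x_k),
\]
is uniquely defined for all $k$ and does not converge to a strict saddle point.
\end{corollary}

\begin{proof}
Write the argument of $P_\M$ as $a(x)+\varepsilon(x)h(x)$. Let $V$ be the open set
on which it lies in $O$. This set contains the critical points. The complement of
$O$ is covered by the zero sets of countably many real-valued submersions $\Phi$.
By Lemma~\ref{lem:rank} with $d'=1$, each function $\Phi(a+\varepsilon h)$ has a
nonzero differential at almost every non-critical point. So its non-critical zeros
form a null set, and $V$ has full measure. By \eqref{ker}, $P_\M$ is a submersion
on $O$. Apply Lemma~\ref{lem:rank} with $\Phi=P_\M$, and then
Lemma~\ref{lem:avoid}.
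\qed
\end{proof}

\section{Smooth retractions}

In this section $R$ is smooth, and it need only be defined near the zero section of
$T\M$. Suppose that $B=D_uR_x[u]$ is invertible. Define an operator $A=A(x,u)$ on
$T_x\M$ by
\[
BA\xi=\frac{d}{d\tau}R_{c(\tau)}[u(\tau)]\Big|_{\tau=0},
\]
where $c$ is a curve with $c(0)=x$ and $c'(0)=\xi$, and $u(\tau)$ is the parallel
transport of $u$ along $c$. Then $A(x,0)=I$. For a $C^1$ vector field $w$, the
chain rule gives
\begin{equation}\label{chain}
D\big(x\mapsto R_x[w(x)]\big)\,\xi=B\,(A\xi+\nabla_\xi w),
\end{equation}
with $A$ and $B$ evaluated at $(x,w(x))$. In particular,
\begin{equation}\label{Dg}
Dg(x)=B\,\big(A-\alpha\Hess f(x)\big).
\end{equation}

For the projection retraction, the ambient derivative of $u(\tau)$ at $\tau=0$ is
$\II(\xi,u)$. Put $y=P_\M(x+u)$. By \eqref{ker}, $B$ is invertible exactly when
$P_y$ is injective on $T_x\M$, and then $A\xi\in T_x\M$ is determined by
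\begin{equation}\label{Aproj}
P_y\big(A\xi-\xi-\II(\xi,u)\big)=0 .
\end{equation}
In this case \eqref{Dg} is an intrinsic form of \cite[Lemma~1]{zx}.

For the exponential map, $B(A\xi+\zeta)=J(1)$, where $J$ is the Jacobi field along
$\tau\mapsto\Exp_x[\tau u]$ with $J(0)=\xi$ and $J'(0)=\zeta$; compare
\cite{cms,mb25}. Let $K_u$ be the Jacobi operator, so that $J''(0)=-K_u\xi$. In a
parallel frame, $BA=I-K_u/2+O(\|u\|^3)$ and $B=I-K_u/6+O(\|u\|^3)$. Hence, locally
uniformly in $x$,
\begin{equation}\label{Aexp}
A(x,u)=I-\tfrac13K_u+O(\|u\|^3).
\end{equation}

\subsection{Obstruction}

By \eqref{Dg}, $Dg(x)$ is invertible if $\alpha\|\Hess f(x)\|<\sigma_{\min}(A)$. We
show that, for short steps, saddle avoidance can fail as soon as this bound is
exceeded.

For every $\eta>0$ there is a smooth, compactly supported $\chi:\R^d\to[0,1]$,
equal to one on the unit ball, such that
\begin{equation}\label{logcut}
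\|z\|\,\|D\chi(z)\|+\|z\|^2\|D^2\chi(z)\|\le\eta .
\end{equation}
One can take a fixed cut-off function of $\Lambda^{-1}\log\|z\|$ with $\Lambda$
large. This gives a standard gluing lemma; see \cite{bh} for a general version.

\begin{lemma}\label{lem:glue}
Let $f_0,f_1$ be smooth near $x$, with the same value and gradient at $x$, and with
Hessians of norm less than $\theta$ at $x$. Then $f_0$ can be changed inside an
arbitrarily small ball around $x$ so that it equals $f_1$ near $x$ and its Hessian
has norm less than $\theta$ on the ball.
\end{lemma}

\begin{proof}
In coordinates $z$ centered at $x$, take $f_0+\chi(z/\delta)(f_1-f_0)$. Since
$f_1-f_0$ vanishes to second order, \eqref{logcut} shows that the Hessian of this
function is $(1-\chi)\Hess f_0+\chi\Hess f_1+O(\eta)$ near $x$, uniformly in
$\delta$. Choose $\eta$ small, and then $\delta$ small.
\qed
\end{proof}

We also use an elementary fact. For vectors $a\ne0$ and $b$, there is a symmetric
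$S$ with $Sa=b$ and $\|S\|=\|b\|/\|a\|$, namely a multiple of a reflection.

\begin{theorem}\label{thm:trap}
Let $R$ be smooth and $x_0\in\M$. There is $\varepsilon_0>0$ with the following
property. Let $u\in T_{x_0}\M$ with $0<\|u\|<\varepsilon_0$, let
$\theta>\sigma_{\min}(A(x_0,u))$, and let $\alpha>0$. Then there is a smooth,
compactly supported $f$ with $\alpha\sup\|\Hess f\|<\theta$ such that \eqref{RG}
converges to a nondegenerate strict saddle point from all points near $x_0$. In
particular, such an $f$ exists for every $\theta>1$.
\end{theorem}

\begin{proof}
The last assertion follows from the rest, since $A(x_0,u)\to I$ as $u\to0$.

First, we send $x_0$ to a saddle point. Put $\varepsilon=\|u\|$, and take normal
coordinates at $x_0$ in which $u=\varepsilon e_1$. For $|\tau|\le\pi/2$, let
\[
n_\tau=e_1\sin\tau+e_d\cos\tau,\qquad
H_\tau=\tfrac14(I-2n_\tau n_\tau^*),\qquad
y=x/\varepsilon-H_\tau^{-1}e_1,
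\]
and define $f=\frac12\varepsilon^2\chi(y/10)\,y^*H_\tau y$. Fix a small $\eta$ in
\eqref{logcut}, and then take $\varepsilon_0$ small. We have $-\grad f(x_0)=u$ and
$\|\Hess f\|\le1/3$, and all steps have length $O(\varepsilon)$. The point $p$ with
$y=0$ is a nondegenerate saddle point with exactly one negative eigenvalue.

Write $y^+=\langle n_\tau,y\rangle$ and $y^-=y-y^+n_\tau$. For $\|y\|\le10$, one
step maps $(y^+,y^-)$ to $(\frac54y^+,\frac34y^-)$, with an error
$O(\varepsilon)\|y\|\le\|y\|/100$. In the cone $|y^+|\le\|y^-\|$, a step therefore
multiplies $\|y^-\|$ by a factor in $[0.7,0.8]$. A nonzero point on the boundary of
the cone is mapped outside the cone, with the same sign of $y^+$. At $x_0$ we have
$\|y\|=4$ and $y^+=4\sin\tau$.

Let $I_+$ and $I_-$ be the sets of $\tau$ for which the orbit of $x_0$ has a first
point outside the cone, and $y^+$ is positive, respectively negative, at that
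point. These sets are disjoint and relatively open, and $\pm\pi/2\in I_\pm$. So
some $\tau$ lies in neither, and we fix it. The iterates $x_0,x_1,\dots$ are then
distinct, differ from $p$, and converge to $p$.

Second, we rotate the stable manifold. Let $A_k$ and $B_k$ be the operators in
\eqref{Dg} at $x_k$. In a fixed orthonormal frame near $x_0$, they are within
$1/100$ of $I$ if $\varepsilon_0$ is small. In particular $\theta>0.99$, and every
$Dg(x_k)$ is invertible. Pull back a small local stable manifold of $p$. This gives
a smooth hypersurface $W_{14}$ through $x_{14}$ whose orbits converge to $p$ and
miss a neighborhood of $\{x_0,\dots,x_{13}\}$.

Let $e$ be a unit vector with $\|A_0^*e\|=\sigma_{\min}(A_0)$. Since $13/4>\pi$,
there are unit vectors $\nu_1,\dots,\nu_{14}$ such that $B_0^*\nu_1$ is parallel to
$e$, $\nu_{14}$ is normal to $W_{14}$, and $\|\nu_k-\nu_{k+1}\|\le1/4$. For
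$1\le k\le13$, choose a symmetric $S_k$ with
\[
S_kB_k^*\nu_{k+1}=A_k^*B_k^*\nu_{k+1}-\nu_k,\qquad\|S_k\|\le1/3 .
\]
By Lemma~\ref{lem:glue}, we can change $f$ in small balls around $x_1,\dots,x_{13}$
so that $\Hess f(x_k)=S_k$, keeping the gradients at these points and the bound
$\|\Hess f\|<\theta$. The orbits of $x_0$ and of $W_{14}$ are unchanged. By
\eqref{Dg}, $Dg(x_k)$ is invertible and $Dg(x_k)^*\nu_{k+1}=\nu_k$. Pulling back
$W_{14}$, we obtain a smooth hypersurface $W_1=\{\phi=0\}$ through $x_1$ with
normal $\nu_1$. After $W_1$ is shrunk, its orbits converge to $p$ and miss a
neighborhood of $x_0$. Normalize $\phi$ so that $B_0^*\grad\phi(x_1)=e$.

Third, we collapse a neighborhood of $x_0$ into $W_1$. Choose a symmetric $S_0$
with $S_0e=A_0^*e$ and $\|S_0\|=\sigma_{\min}(A_0)<\theta$. Let $f_1$ be smooth,
with the value and gradient of $f$ at $x_0$ and with $\Hess f_1(x_0)=S_0$. Let
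$\Sigma$ be a hypersurface through $x_0$ with normal $e$. Consider the Cauchy
problem
\[
\phi\big(R_x[-\grad f_2(x)]\big)=0,\qquad f_2=f_1\ \text{on }\Sigma,\qquad
\grad f_2(x_0)=-u .
\]
At $x_0$, the derivative of the equation with respect to $\grad f_2$ is $-e$, which
is transversal to $\Sigma$. So the method of characteristics
\cite[Sect.~3.2]{evans} gives a smooth solution near $x_0$.

Differentiating the equation at $x_0$ gives $(A_0^*-\Hess f_2(x_0))e=0$. Hence the
symmetric operator $\Hess f_2(x_0)-S_0$ annihilates $e$. Its quadratic form also
vanishes on $e^\perp$, because $f_2-f_1$ vanishes on $\Sigma$ and has zero gradient
at $x_0$. Thus $\Hess f_2(x_0)=S_0$. By Lemma~\ref{lem:glue}, we can make $f=f_2$
near $x_0$ without changing the orbits of $W_1$ or the bound on the Hessian. Now
$g$ maps a neighborhood of $x_0$ into $W_1$.
\qed
\end{proof}

In particular, Theorem~\ref{thm:rough} has no analogue with $s=t=\infty$.

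\subsection{An optimal retraction}\label{sec:clip}

By \eqref{Aexp}, curvature lowers $\sigma_{\min}(A)$ only by a term of second
order. We compensate for this by shortening the step by a term of third order.

\begin{assumption}[Admissible radius]\label{ass:rho}
The function $\rho:\M\to(0,\infty)$ is smooth, and $\|\grad\rho\|\le1/2$. For
$\|w\|<\rho(x)$, the point $R_x[w]$ is defined, $D_uR_x[w]$ is invertible, and
\[
\sigma_{\min}^2(A(x,w))\ge1-\frac{2\|w\|^2}{3\rho(x)^2}.
\]
\end{assumption}

\begin{lemma}\label{lem:rho}
Assumption~\ref{ass:rho} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\M$ is arbitrary, $R=\Exp$, and $\rho$ is suitably chosen.
\item[(b)] $\M$ is complete with sectional curvature at most $\kappa>0$, $R=\Exp$,
and $\rho=1/\sqrt\kappa$.
\item[(c)] $\M\subset\R^n$ is closed with reach at least $r$, $R$ is the projection
retraction, and $\rho=r/3$.
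\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(\chi_j)_{j\ge1}$ be a locally finite partition of unity with compact
supports. By \eqref{Aexp}, there are $\rho_j>0$ such that the conditions on $R$
hold on the support of $\chi_j$ for every radius up to $\rho_j$. Decrease $\rho_j$
so that $\rho_j\|\grad\chi_j\|\le2^{-j-1}$, and put $\rho=\sum_j\rho_j\chi_j$. For
each $x$, there is a $j$ with $\chi_j(x)>0$ and $\rho(x)\le\rho_j$, as required.

(b) Put $\lambda=\sqrt\kappa\,\|w\|<1$. By the Rauch comparison theorem, $B$ is
invertible. The Jacobi field with $J(0)=\xi$ and $J'(0)=-A\xi$ has $J(1)=0$.
Integrating by parts gives
\begin{equation}\label{index}
\langle A\xi,\xi\rangle=\int_0^1\big(\|J'\|^2+\langle J'',J\rangle\big)
\ge\int_0^1\big(\|J'\|^2-\lambda^2\|J\|^2\big)\ge\lambda\cot\lambda\,\|\xi\|^2 .
\end{equation}
The last inequality holds because, with these boundary values, the integral is
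minimized by $\xi\sin(\lambda(1-\tau))/\sin\lambda$ in a parallel frame. Finally,
$\sin^{-2}\lambda\ge\lambda^{-2}+1/3$ gives
$(\lambda\cot\lambda)^2\ge1-2\lambda^2/3$.

(c) We have $\|\II\|\le1/r$ \cite{nsw}. Within distance $r/3$ of $\M$, the map
$P_\M$ is smooth and $3/2$-Lipschitz \cite[Thm.~4.8]{federer}. So the curve
$P_\M(x+\tau w)$ from $x$ to $y=P_\M(x+w)$ has length at most $3\|w\|/2$. Along a
unit-speed curve, the derivative of the tangent projection has norm at most $1/r$.
Hence $\delta\triangleq\|P_y-P_x\|\le3\|w\|/(2r)\le1/2$, and $B$ is invertible. For
a unit vector $\xi$, \eqref{Aproj} gives
\[
(1-\delta)\|A\xi-\xi\|\le\|P_y\II(\xi,w)\|\le\delta\|w\|/r .
\]
Thus $\|A-I\|\le3\|w\|^2/r^2=\|w\|^2/(3\rho^2)$, which implies the required bound.
\qed
\end{proof}

\begin{theorem}\label{thm:clip}
Under Assumption~\ref{ass:rho}, the formula
\[
R^\rho_x[u]=R_x\left[\frac{u}{\sqrt{1+\|u\|^2/\rho(x)^2}}\right]
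\]
defines a smooth retraction on all of $T\M$. With this retraction, \eqref{RG}
avoids strict saddle points for every $f\in C^2(\M)$ with $\|\Hess f\|\le L$ and
every $\alpha\le1/L$.
\end{theorem}

\begin{proof}
The argument of $R_x$ is smooth, has norm less than $\rho(x)$, and equals
$u+O(\|u\|^3)$. This proves the first assertion. Put
\[
u=-\alpha\grad f,\qquad c=\sqrt{1+\|u\|^2/\rho^2},\qquad w=u/c,\qquad b=w/\rho .
\]
Then $g(x)=R_x[w(x)]$ and $c^{-2}=1-\|b\|^2$. By Lemma~\ref{lem:avoid}, it suffices
to show that $Dg(x)$ is invertible when $b(x)\ne0$.

Suppose that $Dg(x)\xi=0$ for a unit vector $\xi$. By \eqref{chain},
$\nabla_\xi w=-A\xi$ with $A=A(x,w(x))$. Put $\rho'=\langle\grad\rho,\xi\rangle$
and $\mu=\langle b,A\xi\rangle+\rho'\|b\|^2$. Then
\[
\nabla_\xi b=-\frac{A\xi+\rho'b}{\rho},\qquad
\nabla_\xi c=c^3\langle b,\nabla_\xi b\rangle=-\frac{c^3\mu}{\rho}.
\]
Differentiating $u=cw$ gives $\alpha\Hess f(x)\xi=cA\xi+c^3\mu b$. Therefore
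\begin{align*}
c^{-2}\|\alpha\Hess f(x)\xi\|^2
&=\|A\xi\|^2+2c^2\mu\,(\mu-\rho'\|b\|^2)+c^4\mu^2\|b\|^2\\
&=\|A\xi\|^2+2c^2\mu^2+\|b\|^2(c^2\mu-\rho')^2-\rho'^2\|b\|^2\\
&\ge1-\left(\tfrac23+\tfrac14\right)\|b\|^2>c^{-2},
\end{align*}
where the first inequality is Assumption~\ref{ass:rho} and the second uses $b\ne0$.
This contradicts $\alpha L\le1$.
\qed
\end{proof}

\begin{remark}
By Lemma~\ref{lem:rho}(a), such a retraction exists on every Riemannian manifold.
By Theorem~\ref{thm:trap}, no smooth retraction on any manifold allows a larger
constant than $1$. In the setting of Proposition~\ref{prop:zx}, the method becomes
\[
x_{k+1}=P_\M\left(x_k-
\frac{\alpha\grad f(x_k)}{\sqrt{1+9\alpha^2\|\grad f(x_k)\|^2/r^2}}\right),
\qquad\alpha\le\frac1L .
\]
Here $L\le H$, the constants $G$ and $L_R$ have disappeared, and $\M$ need not be
compact.
\end{remark}

\subsection{Classical retractions}

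We say that a retraction \emph{obeys the Euclidean rule} if \eqref{RG} avoids
strict saddle points whenever $f\in C^2(\M)$ and $\alpha\sup\|\Hess f\|<1$. By
\eqref{Dg} and Lemma~\ref{lem:avoid}, the rule holds if $B$ is invertible and
$\sigma_{\min}(A)\ge1$ on all of $T\M$. By Theorem~\ref{thm:trap}, it fails if, at
some $x$, there are arbitrarily short $u$ with $\sigma_{\min}(A(x,u))<1$.

\begin{theorem}\label{thm:classical}
Let all manifolds below have dimension at least two.
\begin{enumerate}
\item[(a)] The exponential map of a complete manifold obeys the Euclidean rule if
and only if the sectional curvature is nonpositive.
\item[(b)] A smooth retraction that obeys the rule is of second order, that is,
$R_x[u]=\Exp_x[u+O(\|u\|^3)]$.
\item[(c)] On the Stiefel manifold $\{X\in\R^{n\times p}:X^*X=I\}$ with the
Frobenius metric, the projection retraction obeys the rule if and only if $p=1$ or
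$p=n$.
\item[(d)] The projection retraction obeys the rule on every Grassmann manifold,
realized as the symmetric orthogonal matrices of a given trace.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If the curvature is nonpositive, then $B$ is invertible, and \eqref{index} with
$\lambda=0$ gives $\langle A\xi,\xi\rangle\ge\|\xi\|^2$. For Hadamard manifolds
this direction is due to \cite{mb25}. Conversely, let orthonormal vectors
$v,\xi\in T_x\M$ span a plane of curvature $K>0$. By \eqref{Aexp},
\[
\|A(x,\varepsilon v)\xi\|^2=1-\tfrac23K\varepsilon^2+O(\varepsilon^3)<1
\]
for small $\varepsilon>0$.

(b) Write $R_x[u]=\Exp_x[u+Q_x(u,u)+O(\|u\|^3)]$ with $Q_x$ symmetric and bilinear.
By \eqref{chain} and \eqref{Aexp}, $A(x,u)=I-2Q_x(u,\cdot)+O(\|u\|^2)$. Considering
both $u$ and $-u$, we see that the rule forces $\langle Q_x(u,\xi),\xi\rangle=0$
for all $u$ and $\xi$. The form $\langle Q_x(u,\xi),\zeta\rangle$ is then symmetric
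in $(u,\xi)$ and skew in $(\xi,\zeta)$, so it vanishes.

(c) The normal space at $Y$ consists of the matrices $YS$ with $S$ symmetric, and
at $X$ we have $\II(\xi,u)=-\frac12X(u^*\xi+\xi^*u)$. The matrix $X+u$ always has
full column rank, and $P_\M(X+u)$ is its polar factor.

If $p=1$, the normal line at $y$ is spanned by $x+u\notin T_x\M$. So $B$ is
invertible, and \eqref{Aproj} gives $A=I+uu^*$.

If $p=n$, we may take $X=I$ by symmetry. In a unitary eigenbasis of the skew matrix
$u$, we have $u=\operatorname{diag}(\mathrm{i}\tan\vartheta_j)$ and
$Y=\operatorname{diag}(e^{\mathrm{i}\vartheta_j})$, with $|\vartheta_j|<\pi/2$. For
a skew $Z$ and a symmetric $N$, the matrix $Z-N$ is normal at $Y$ if and only if
\[
(e^{-\mathrm{i}\vartheta_j}+e^{\mathrm{i}\vartheta_l})Z_{jl}
=(e^{-\mathrm{i}\vartheta_j}-e^{\mathrm{i}\vartheta_l})N_{jl}
\quad\text{for all }j,l.
\]
Taking $N=0$ shows that $B$ is invertible. Taking $Z=A\xi-\xi$ and
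$N=\II(\xi,u)=(u\xi+\xi u)/2$ gives
\[
(A\xi)_{jl}=\left(1+\frac{\tan\vartheta_j+\tan\vartheta_l}{2}\,
\tan\frac{\vartheta_j+\vartheta_l}{2}\right)\xi_{jl}.
\]
Both factors in the product have the sign of $\vartheta_j+\vartheta_l$. Hence
$\sigma_{\min}(A)\ge1$.

If $1<p<n$, take $X=(e_1,\dots,e_p)$ and $e=e_{p+1}$. Write $[v_1,v_2]$ for the
matrix with first columns $v_1,v_2$ and all other columns zero. For
$\varepsilon>0$, put $c=\sqrt{1+\varepsilon^2}$ and
\[
u=[\varepsilon e,0],\quad\xi_1=[e_2,-e_1]/\sqrt2,\quad\xi_2=[0,e],\quad
\nu=[e_2,(e_1+\varepsilon e)/c].
\]
The matrix $Y=P_\M(X+u)$ is $X$ with its first column replaced by
$(e_1+\varepsilon e)/c$, so $\nu$ is normal at $Y$. We have $\II(\xi_1,u)=0$ and
$\II(\xi_2,u)=-\frac\varepsilon2[e_2,e_1]$. Direct calculation gives
\[
\xi_2+\II(\xi_2,u)+\frac{\varepsilon c}{c+1}\,\nu=\mu\xi_1+c\,\xi_2,\qquad
\mu=\frac{\varepsilon(c-1)}{\sqrt2\,(c+1)}>0 .
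\]
By \eqref{Aproj}, $A\xi_1=\xi_1$ and $A\xi_2=\mu\xi_1+c\xi_2$ for small
$\varepsilon$. In the orthonormal basis $\xi_1,\xi_2$ of this invariant plane, the
inverse of $A$ has first row $(1,-\mu/c)$, whose norm exceeds one. Thus
$\sigma_{\min}(A)<1$.

(d) This manifold is a component of the fixed set of transposition, which is an
isometry of the orthogonal group. So it is totally geodesic in that group. For
tangent $u$, the polar factor of the symmetric matrix $X+u$ is symmetric, and it
has the trace of $X$ by continuity along $X+\tau u$. Hence the projection
retraction is the restriction of that of the orthogonal group, and so are the
operators $B$ and $A$. The case $p=n$ of (c) now applies.
\qed
\end{proof}

\end{document}
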